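# Size Generalization of Graph Neural Networks Fails at Only Boundedly Many Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is often trained on subgraphs induced by short random walks in a large host graph and then applied to subgraphs induced by longer ones. Existing guarantees constrain the host, the labels or the sampler so that this transfer succeeds. We ask how many times, as the walk length grows, it can fail on an arbitrary host. Firstly, we prove that every host has $O(r\,l^2\ln d)$ *critical sizes*, away from which all norm-bounded $l$-layer graph convolutional networks size-generalize simultaneously. Here $d$ bounds the degree, and $r$ bounds the number of steps per distinct node in the training walks. The count does not depend on the number of nodes, mixing time, homophily, feature dimension or network width. Secondly, we construct hosts showing that the linear dependence on $r$ and the logarithmic dependence on $d$ are each optimal.

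## 1 Introduction

A GNN accepts graphs of any size, but accuracy at one size need not carry over to another. The paper *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, cited below as [IOG], proposes a concrete model of this problem. Training and test graphs are induced by random walks of lengths $N$ and $M$ in one host graph, and each is labelled by the majority of its node labels. A host thus defines a whole sequence of learning problems, one for each walk length. We study how often this sequence can change.

**In-Distribution Bounds.** At a fixed walk length, the margin bounds of Garg et al. (2020), Liao et al. (2021), [IOG] and Ju et al. (2023) relate empirical risk to true risk. We compare true risks at two lengths, so our results complement these bounds.

**Size Generalization.** Yehudai et al. (2021) show that a shift in local structure can defeat size generalization. Positive results typically use a graphon or another limit object (Ruiz et al., 2020; Maskey et al., 2022; Levin et al., 2025; Keriven & Viegas, 2026), samples of local balls (Maehara & NT, 2021; Alimohammadi et al., 2023), or exchangeable sampling maps (Levin & Chandrasekaran, 2026). In these settings all sufficiently large samples look alike. For random walks on arbitrary hosts there is no such uniform threshold.

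The closest result is Theorem 4.3 of [IOG]. It requires a regular host and a walk short enough to stay in one label class. It also subsamples the test graph back to length $N$ before applying the network. The experiments of [IOG] succeed without these conditions, and that paper leaves the explanation open.

**Fluctuation Bounds.** Ergodic averages have no uniform rate of convergence, but their number of large fluctuations is uniformly bounded (Jones et al., 1996; Avigad & Rute, 2015). Ganguly et al. (2017) similarly prove diffusive estimates for random walks at good scales, and construct exceptional ones. We borrow this viewpoint. However, a network's output on the range of a walk is not an ergodic average, and our exceptional scales must be chosen before the network is trained.

**Our Contributions.** We remove regularity, homophily and test-time subsampling, at the price of excluding a bounded number of scales (Theorem 3.3). To our knowledge, this is the first size generalization guarantee in this model for arbitrary hosts and labels. We then show that exclusions are unavoidable, and that our count has the right order in the revisit factor and in the degree (Theorem 4.1).

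## 2 Background Information

The host $G$ is a finite, connected, simple graph with node set $V$, where $|V|=n\ge2$. We use the following notation.

- $d$ is one plus the maximum degree, and $C$ denotes an absolute constant.
- Node $v$ has a feature $x_v$ with $\|x_v\|_2\le1$ and a label $y_v\in\{-1,1\}$. The mean label of a set $S$ is $\bar y(S)$.
- $(u_t)_{t\in\mathbb Z}$ is the simple random walk. It is stationary, as in the theorems of [IOG].
- For a time interval $I$, $R(I)=\{u_t:t\in I\}$, and $R_N=R([1,N])$.

**Graph convolutional networks (GCNs).** For $v\in S$, let $d_S(v)$ be one plus the number of neighbors of $v$ in $S$. Put $P_S(u,v)=(d_S(u)d_S(v))^{-1/2}$ if $u,v\in S$ are equal or adjacent, and $0$ otherwise. Then $\|P_S\|_2\le1$. On the subgraph induced by $S$, a GCN (Kipf & Welling, 2017) with $l\ge1$ layers computes

$$H_0(v)=x_v,\qquad H_j(v)=\mathrm{ReLU}\Big(W_j\sum_uP_S(v,u)H_{j-1}(u)\Big),\qquad f(S)=\frac1{|S|}\sum_{v\in S}w^\top H_l(v).$$

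Let $\mathcal F$ consist of these networks, of all widths, with $\|W_1\|_F\le1$, $\|W_j\|_2\le1$ and $\|w\|_2\le1$. By homogeneity, other norm bounds only rescale the margin. Put $\mathcal G=\mathcal F\cup\{\bar y\}$. Every $g\in\mathcal G$ satisfies $|g|\le1$.

**Losses.** For a margin $\gamma$ and a *revisit factor* $r\ge1$, define

$$L_{N,\gamma}(f)=\Pr\big[\operatorname{sign}(\bar y(R_N))\,f(R_N)\le\gamma\big],\qquad \tau_N=\Pr\big[\,|\bar y(R_N)|\le\gamma\ \text{ or }\ |R_N|<N/r\,\big].$$

Thus $L_{N,0}$ is the classification error, with ties counted as errors. The term $\tau_N$ is the probability of a nearly tied vote or a highly repetitive walk. It does not depend on $f$ and can be estimated from node-labelled training walks.

## 3 Size Generalization Away from Critical Sizes

The idea behind our result is the following.

*A long walk can differ from its short pieces in three ways: it revisits their nodes, it fills in their neighborhoods, or it averages dissimilar regions. Each effect has a finite budget, shared among all scales.*

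We begin with the second effect, which determines the dependence on the degree.

### 3.1 A Bound for Neighborhood Growth

A *path* is a sequence $\omega=(\omega_0,\dots,\omega_l)$ whose consecutive nodes are equal or adjacent. For a path in $S$, put $p_S(\omega)=\prod_{j<l}d_S(\omega_j)^{-1}$. These weights sum to one over the paths in $S$ from any given node. For $v\in S\subseteq S'$, define

$$\operatorname{esc}(v;S,S')=\sum_{\substack{\omega\subseteq S',\ \omega\not\subseteq S\\ \omega_0=v}}p_{S'}(\omega)=\sum_{\substack{\omega\subseteq S\\ \omega_0=v}}\big(p_S(\omega)-p_{S'}(\omega)\big).$$

This is the probability that a random path from $v$ in $S'$ leaves $S$. It decreases with $S$ and increases with $S'$. For $S\subseteq S'\subseteq S''$, the second expression gives

$$\operatorname{esc}(v;S,S'')\le\operatorname{esc}(v;S,S')+\operatorname{esc}(v;S',S'').\tag{1}$$

Give each time $t\ne0$ an independent uniform variable $U_t\in[0,1]$. Say that $t$ has a *$k$-mark* if $U_t\le1/(1+2^k)$. Let $\Omega_k$ be the largest interval around $0$ with no $k$-mark. These intervals are nested, and $\Omega_k$ extends $2^k$ steps on each side in expectation. Put

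$$e_k=\mathbb E\operatorname{esc}\big(u_0;R(\Omega_k),R(\Omega_{k+1})\big).$$

**Theorem 3.1.** *On every host, $\sum_{k\ge0}e_k\le C\,l^2\ln d$.*

The proof is in Appendix A.1. Counting the nodes of the receptive field would give only $d^l$.

### 3.2 Comparing the Errors at Two Sizes

For $g\in\mathcal G$ we work with the damped output

$$Z_g(I)=\frac{|R(I)|}{m(I)}\,g(R(I)),\qquad m(I)=|R(I)|+|I|/r.$$

It has the sign of $g(R(I))$, and at least half its magnitude when $|R(I)|\ge|I|/r$. We say that sizes $N,M$ *avoid* a set $\mathcal C$ *by a factor $\Gamma$* if

$$\big[\min(N,M)/\Gamma,\ \Gamma\max(N,M)\big]\cap\mathcal C=\emptyset.$$

**Theorem 3.2.** *For every host, $r\ge1$ and $\eta\in(0,1)$, there is a set $\mathcal C$ of at most $Cr\,l^2\ln d/\eta^4$ sizes with the following property. If $N,M$ avoid $\mathcal C$ by a factor $4r^2/\eta^4$, then there are random intervals $I,I'$ of lengths $N,M$, independent of the walk, such that*

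$$\mathbb E|Z_g(I)-Z_g(I')|\le602\,\eta\qquad\text{for all }g\in\mathcal G.$$

The proof is in Appendix A.2. Our main result follows from it.

**Theorem 3.3 (Few Critical Sizes).** *For every host, $r\ge1$ and $\varepsilon,\gamma\in(0,1)$, there is a set $\mathcal C$ with*

$$|\mathcal C|\le\frac{C\,r\,l^2\ln d}{(\varepsilon\gamma)^4}$$

*such that, whenever $N,M$ avoid $\mathcal C$ by the factor $\Gamma=Cr^2/(\varepsilon\gamma)^4$,*

$$L_{M,0}(f)\le L_{N,\gamma}(f)+\tau_N+\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{2}$$

*Proof.* Apply Theorem 3.2 with $\eta=\varepsilon\gamma/2500$. By stationarity, $R(I)$ and $R(I')$ have the laws of $R_N$ and $R_M$. Outside an event of probability at most $L_{N,\gamma}(f)+\tau_N$, the numbers $Z_f(I)$ and $Z_{\bar y}(I)$ have the same sign and magnitudes above $\gamma/2$. An error on $R(I')$ then requires one of them to change by more than $\gamma/2$. By Markov's inequality, this has probability at most $2\cdot602\eta/(\gamma/2)\le\varepsilon$. $\square$

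The set $\mathcal C$ does not depend on $f$, so (2) applies to a network trained at size $N$. The network receives the entire test graph, and the revisit factor is required only at the training size.

**Corollary 3.3.1.** *For every $\rho\ge1$, all but $|\mathcal C|\,(1+\log_2(\rho\Gamma^2))$ powers of two $N$ satisfy (2) for all $M\in[N,\rho N]$.*

Indeed, a critical size $s$ excludes only those $N$ in $[s/(\rho\Gamma),s\Gamma]$.

## 4 Optimality of the Number of Critical Sizes

One might expect the revisit factor to be an artifact of the proof, or the degree to be irrelevant under strong homophily. Neither is the case.

**Theorem 4.1.** *Let $\gamma=1/200$, $K\ge1$ and $\Gamma\ge1$. In each setting below there are a host, a network $f\in\mathcal F$ and sizes $N_1<M_1<\dots<N_K<M_K$, with $N_{i+1}>\Gamma^2M_i$, such that*

$$L_{N_i,\gamma}(f)+\tau_{N_i}\le0.1\qquad\text{and}\qquad L_{M_i,0}(f)\ge0.9\qquad\text{for all }i.$$

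*(a) The depth is arbitrary, $d=8$ and $r=2000K$.*

*(b) All node labels are equal, $l=2$, $r=10$, and $\ln d\le C_\Gamma K$, where $C_\Gamma$ depends only on $\Gamma$.*

The proof is in Appendix A.3. For $\varepsilon=1/2$, each of the $K$ disjoint intervals $[N_i/\Gamma,\Gamma M_i]$ must contain a critical size. At these tolerances, the worst-case number of critical sizes is therefore $\Theta(r)$ for $d=8$ and fixed depth. It is $\Theta(\ln d)$ for $l=2$ and $r=10$.

## 5 Discussion

Size generalization on random-walk-induced subgraphs can break down, but enlarging the host does not by itself create more breakdowns. Their number is controlled by the degree, the depth and the repetitiveness of the walks.

Our result counts the critical sizes and does not locate them from training data. Its constants are also too large to certify the short walks used in the experiments of [IOG]. We have not determined the optimal dependence on $l$, $\varepsilon$ and $\gamma$, or whether a single host can require the product $r\ln d$.

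# A Mathematical Proofs

## A.1 Proof of Theorem 3.1

We show that visits to a typical ball, when separated by long excursions, are nearly i.i.d. This is the picture behind random interlacements (Sznitman, 2010), established under mixing assumptions by Dereich (2024). We need a quantitative estimate without those assumptions.

Put $h=d^l$, $k_0=\lceil66\log_2h\rceil$ and $\lambda=2^{-k_0}$. Let $B$ be the ball of radius $l$ around $u_0$, so that $2\le|B|\le h$. Write $A$, $D$ and $\mathcal L=D-A$ for the adjacency, degree and Laplacian matrices of $G$. For $s\ge0$, define matrices indexed by $B$:

$$\Phi_s=A_{B,B^c}\big((1+s)D_{B^c}-A_{B^c,B^c}\big)^{-1}A_{B^c,B},\qquad \Lambda_s=(1+s)D_B-A_{B,B}-\Phi_s.$$

If $B=V$, take $\Phi_s=0$. The matrix $\Lambda_s$ is the Schur complement of $\mathcal L+sD$ onto $B$. Put

$$\Psi_k=\Phi_{2^{-k-1}}-\Phi_{2^{-k}},\qquad \Psi=\sum_{k\ge k_0}\Psi_k=\Phi_0-\Phi_\lambda.$$

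Each $\Psi_k$ is positive semidefinite by monotonicity of the inverse. It is entrywise nonnegative by the Neumann series.

### A.1.1 Long excursions have nearly rank one

**Lemma A.1.** *The second largest eigenvalue $\kappa$ of $\Psi$ satisfies $\mathbb E\kappa\le90h^7\lambda^{1/3}$.*

*Proof.* On $\mathbf 1^\perp$, consider the positive semidefinite form $Q(a)=a^\top(\mathcal L^+-(\mathcal L+\lambda D)^{-1})a$. Let $b_e$ be the signed incidence vector of an edge $e$. Let $0=\nu_1<\nu_2\le\dots\le\nu_n$ be the normalized Laplacian eigenvalues. Since $\sum_eb_eb_e^\top=\mathcal L$, taking traces as in Foster's theorem gives

$$\sum_eQ(b_e)=\sum_{i\ge2}\frac{\lambda}{\nu_i+\lambda}.$$

Take a tour of a spanning tree that traverses each tree edge twice. Cut it into at most $1+2n/p$ segments of at most $p=\lceil\lambda^{-1/3}\rceil$ steps. If $\phi$ vanishes at the start of each segment, Cauchy–Schwarz gives $\phi^\top D\phi\le2dp^2\,\phi^\top\mathcal L\phi$. Hence at most $2n/p$ nonzero eigenvalues lie below $1/(2dp^2)$, and

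$$\sum_eQ(b_e)\le2n/p+2dp^2\lambda n\le10dn\lambda^{1/3}.$$

Put $q=\sum_{e\subseteq B}Q(b_e)$. An edge lies in at most $h$ balls, and each center has probability at most $d/n$. Thus $\mathbb Eq\le10h^3\lambda^{1/3}$.

Now let $a\perp\mathbf 1$ be supported on $B$. Routing along a spanning tree of $B$ writes $a=\sum_ec_eb_e$ with $|c_e|\le\|a\|_1$. So $Q(a)\le h^2q\|a\|_2^2$.

Put $\phi=\Lambda_\lambda^{-1}a$. The Schur complement formula gives $a^\top(\mathcal L+\lambda D)^{-1}a=a^\top\phi=\phi^\top\Lambda_\lambda\phi$. Testing $a^\top\mathcal L^+a=\max_\psi(2a^\top\psi-\psi^\top\mathcal L\psi)$ on the harmonic extension of $\phi$ then yields

$$Q(a)\ge\phi^\top(\Lambda_\lambda-\Lambda_0)\phi\ge\phi^\top\Psi\phi.$$

Since $\|\Lambda_\lambda\|_2\le3d$, we obtain $\phi^\top\Psi\phi\le9h^4q\|\phi\|_2^2$ on a hyperplane. Courant–Fischer gives $\kappa\le9h^4q$. $\square$

### A.1.2 Coupling with independent pieces

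Condition on $u_0$. By reversibility, the forward and backward walks are independent simple random walks. In each direction, record the successive visits to $B$. Label a transition by the largest $k\ge k_0$ for which the intervening excursion outside $B$ has a $k$-mark. Leave it unlabelled if there is no such $k$.

By the Neumann series, $\Phi_{2^{-k}}(x,y)/\deg x$ is the probability of an excursion from $x$ to $y$ with no $k$-mark outside $B$. So a transition $x\to y$ has weight $(A_{B,B}+\Phi_\lambda)(x,y)$ if unlabelled, and weight $\Psi_k(x,y)$ if labelled $k$. The weights from $x$ sum to $\deg x$.

Let $z\ge0$ be a unit top eigenvector of $\Psi$, and put $\beta_k=z^\top\Psi_kz$. Then $\kappa\le\sum_{k\ge k_0}\beta_k=\|\Psi\|_2\le d$. Split the coordinate vectors of $x$ and $y$ along $z$ and $z^\perp$. Cauchy–Schwarz, first for each form $\Psi_k$ and then over $k$, gives

$$\sum_{k\ge k_0}|\Psi_k(x,y)-\beta_kz_xz_y|\le2\sqrt{d\kappa}+\kappa\le3\sqrt{d\kappa}.$$

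Define an *ideal chain* by replacing $\Psi_k(x,y)$ with $\beta_kz_xz_y$ and normalizing each row. Its transition laws are within $3h\sqrt{d\kappa}$ of the true ones in total variation. Couple the true and ideal chains step by step, independently in the two directions.

Put $n_0=h^5$. Call the outcome *good* if, in both directions and during the first $n_0$ transitions:

- the true and ideal chains agree;
- they visit all of $B$;
- no visit to $B$ carries a $k_0$-mark.

From any state, the true chain reaches a given node of $B$ within $2l$ transitions with probability at least $h^{-2}$. Its expected cover time is therefore at most $2lh^3\le h^4$. Consequently,

$$\Pr[\text{not good}\mid u_0]\le2\big(h^{-1}+h^5\lambda+3h^6\sqrt{d\kappa}\big).$$

By Lemma A.1 and $\lambda\le h^{-66}$, we get $\Pr[\text{not good}]\le C/h$.

Let $\Xi=\sum_{k\ge k_0}\operatorname{esc}(u_0;R(\Omega_k),R(\Omega_{k+1}))$. It depends only on the sets $R(\Omega_k)\cap B$. Each nonzero term requires a new node of $B$, so $\Xi\le h$. Outcomes that are not good therefore contribute at most $C$ to $\mathbb E\Xi$. If $\Psi=0$, good outcomes contribute nothing, so assume $\Psi\ne0$.

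Cut each ideal chain at its labelled transitions. Such a transition has label law proportional to $\beta_k$ and an independent destination law proportional to $z$, whatever the past. Hence the pieces after the initial one are i.i.d., and they are independent of the initial piece and of all labels.

Take the first $n_0$ of these pieces in each direction. Sort all $2n_0$ by the largest label preceding them in their own direction. This order depends only on the labels, so the sorted pieces remain i.i.d. Let $S_j$ be the set visited by the two initial pieces and the first $j$ sorted pieces. On a good outcome, every $R(\Omega_k)\cap B$ with $k\ge k_0$ equals some $S_j$. By (1), on such an outcome,

$$\Xi\le\sum_{j=1}^{2n_0}\operatorname{esc}(u_0;S_{j-1},S_j).$$

For each path from $u_0$ in $S_j$, at most $l$ of the $j$ pieces have the property that deleting that piece destroys the path. By exchangeability, $\mathbb E\operatorname{esc}(u_0;S_{j-1},S_j)\le l/j$. Therefore

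$$\sum_{k\ge0}e_k\le k_0+l\big(1+\ln(2n_0)\big)+C=O(l^2\ln d).\qquad\square$$

## A.2 Proof of Theorem 3.2

### A.2.1 Gluing subgraphs

**Lemma A.2.** *Let $R=\bigcup_iS_i$, and for each $v\in R$ fix $i(v)$ with $v\in S_{i(v)}$. Put*

$$s=\sum_i|S_i|,\qquad \alpha=s-|R|+\sum_{v\in R}\operatorname{esc}(v;S_{i(v)},R).$$

*Then $\alpha\le s$, and every $g\in\mathcal G$ satisfies $\big||R|g(R)-\sum_i|S_i|g(S_i)\big|\le3\sqrt{\alpha s}$.*

*Proof.* The bound $\alpha\le s$ is immediate. For $g=\bar y$, the difference is at most $s-|R|\le\alpha\le\sqrt{\alpha s}$.

Let $g\in\mathcal F$, and write $H_j^Q$ for its representations when the propagation matrix is $Q$. For $0\le Q\le Q'$ entrywise, induction on $j$ gives

$$\|H_j^Q(v)\|_2\le(Q^j\mathbf 1)(v),\qquad\|H_j^{Q'}(v)-H_j^Q(v)\|_2\le(Q'^j\mathbf 1-Q^j\mathbf 1)(v).$$

Put $a_S(\omega)=\prod_{j<l}P_S(\omega_j,\omega_{j+1})$. Then $a_S(\omega)^2=p_S(\omega)p_S(\bar\omega)$, where $\bar\omega$ is the reversed path.

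The restriction of $P_R$ to $S_i$ lies below both $P_R$ and $P_{S_i}$. For $i=i(v)$, compare both outputs at $v$ with the output for this restriction. For $i\ne i(v)$, use the norm bound. The difference to be estimated is then at most

$$\sum_{\omega\subseteq R,\ \omega\not\subseteq S_{i(\omega_0)}}a_R(\omega)\ +\ \sum_i\sum_{\omega\subseteq S_i}\Big(a_{S_i}(\omega)-\mathbf 1[i=i(\omega_0)]\,a_R(\omega)\Big).$$

By Cauchy–Schwarz, the first sum is at most $\sqrt{\alpha|R|}$. For the second, put $\theta_i(\omega)=\mathbf 1[i=i(\omega_0)]\,p_R(\omega)/p_{S_i}(\omega)\in[0,1]$. Then

$$\sum_i\sum_{\omega\subseteq S_i}p_{S_i}(\omega)(1-\theta_i(\omega))=\alpha.$$

Each summand of the second sum is at most

$$a_{S_i}(\omega)\Big(1-\sqrt{\theta_i(\omega)\theta_i(\bar\omega)}\Big)\le a_{S_i}(\omega)\big(2-\theta_i(\omega)-\theta_i(\bar\omega)\big).$$

Reversal symmetry and Cauchy–Schwarz bound the total by $2\sqrt{\alpha s}$. $\square$

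Suppose an interval $I$ is divided into consecutive blocks, and let $J(t)$ be the block containing $t$. Put $\alpha_t=1$ if $u_t$ occurs in an earlier block of $I$ but not earlier in $J(t)$. Otherwise put $\alpha_t=\operatorname{esc}(u_t;R(J(t)),R(I))$. Enlarging $I$ while keeping $J(t)$ fixed can only increase $\alpha_t$. Define

$$\alpha(I)=\sum_{t\in I}\alpha_t,\qquad \mu(I)=r\,m(I)/|I|\in[1,1+r].$$

**Lemma A.3.** *Let $I$ consist of $q\ge1$ blocks $J_1,\dots,J_q$ of equal length, followed by a remainder block of length $\ell\ge0$. For all $g\in\mathcal G$ and $z>0$,*

$$\Big|Z_g(I)-\frac1q\sum_iZ_g(J_i)\Big|\le4\sqrt{\frac{r\alpha(I)}{|I|}}+\frac{4r\ell}{|I|}+\frac2q\sum_i\Big|\frac{\mu(J_i)}z-1\Big|.$$

*Proof.* Apply Lemma A.2 to the ranges of all the blocks, assigning each node to its first block. Then $\alpha\le\alpha(I)$. The masses $m(J)$ of the blocks sum to $m'=s+|I|/r$, and $0\le m'-m(I)\le\alpha$. So $Z_g(I)$ differs from the mass-weighted average over the blocks by at most

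$$\frac{3\sqrt{\alpha s}+\alpha}{m'}\le4\sqrt{\alpha/m'}\le4\sqrt{r\alpha(I)/|I|}.$$

The remainder has weight at most $2r\ell/|I|$. Dropping it changes the average by at most twice that.

Call the resulting average $\tilde Z$. Since $\sum_i\mu(J_i)(Z_g(J_i)-\tilde Z)=0$, we have

$$\frac1q\sum_iZ_g(J_i)-\tilde Z=\frac1q\sum_i\Big(1-\frac{\mu(J_i)}z\Big)\big(Z_g(J_i)-\tilde Z\big),$$

which gives the last term. $\square$

### A.2.2 Uniformity over networks

We need a Rademacher bound in which the networks are fixed and the supremum is over inputs. Its use below follows the duality of martingale type and cotype (Pisier, 1975).

**Lemma A.4.** *For $g_1,\dots,g_K\in\mathcal G$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\sup_{\emptyset\ne S\subseteq V,\ 0\le\theta\le1}\ \theta\sum_i\sigma_ig_i(S)\le3\sqrt K.$$

*Proof.* The indices with $g_i=\bar y$ contribute at most $\sqrt K$. Run the remaining networks in parallel. Let $\mathbf W_1$ stack their first layers, so that $\|\mathbf W_1\|_F\le\sqrt K$. Let $\mathbf W_2,\dots,\mathbf W_{l+1}$ be the block-diagonal matrices of their later layers and readouts. These are contractions. Define

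$$\mathcal T_1=\{\mathbf W_1x:\|x\|_2\le1\},\qquad\mathcal T_{j+1}=\operatorname{conv}\big(\mathbf W_{j+1}\mathrm{ReLU}(\mathcal T_j)\big).$$

By homogeneity and induction, the joint preactivation at node $v$ in layer $j$ lies in $(P_S^j\mathbf 1)(v)\,\mathcal T_j$. The mean of $P_S^l\mathbf 1$ over $S$ is at most one, and $0\in\mathcal T_{l+1}$. So $\theta$ times the joint output lies in $\mathcal T_{l+1}$.

The Gaussian width of $\mathcal T_1$ is at most $\sqrt K$. Convex hulls preserve Gaussian width. Images under 1-Lipschitz maps do not increase it, by the Sudakov–Fernique inequality (Vershynin, 2018, §7.2). Finally, Rademacher width is at most $\sqrt{\pi/2}$ times Gaussian width, and $1+\sqrt{\pi/2}<3$. $\square$

### A.2.3 Selecting the critical sizes

Put $\delta=\eta^2/r$ and $c=\lceil\log_2(1/\delta)\rceil$. To compare levels up to $b$, choose $t$ uniformly in $[1,2^b]$, independently of the walk. Let $I_k$ be the dyadic block of length $2^k$ containing $t$. By stationarity, the expectations below are unchanged if the top level is increased.

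**Coarse levels.** Let $\psi(x)=x-\ln x$, and define

$$\rho_k=\mathbb E|R(I_k)|/2^k,\qquad\psi_k=\mathbb E\,\psi(\mu(I_k)),\qquad\Theta_k=r\sum_{j<k}e_j-r\rho_k-\psi_k.$$

Fix $a\le b$, and put $x=\mu(I_a)$ and $z=\mu(I_b)$. Subadditivity of the range gives $\mathbb E[x\mid\text{walk},I_b]\ge z$, and hence $\rho_a\ge\rho_b$. Moreover $\psi'(z)\ge0$, and

$$\psi(x)-\psi(z)-\psi'(z)(x-z)=\frac xz-1-\ln\frac xz\ge\Big(\sqrt{x/z}-1\Big)^2.$$

Therefore

$$\psi_a-\psi_b\ge\mathbb E\big(\sqrt{x/z}-1\big)^2.\tag{3}$$

All three terms of $\Theta_k$ are thus nondecreasing in $k$. By Theorem 3.1, their total increase is at most $Cr\,l^2\ln d$.

Call $k$ *coarse* if $k=0$ or $\lfloor\Theta_k/\eta^2\rfloor>\lfloor\Theta_{k-1}/\eta^2\rfloor$. A *stretch* is a maximal interval of levels at distance more than $c$ from every coarse level. There are at most $Cr\,l^2\ln d/\eta^2$ coarse levels, and no more stretches than coarse levels.

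Let $a\le b$ lie in one stretch. Then $\Theta_{b+c}-\Theta_{a-c}<\eta^2$, so (3) gives

$$\mathbb E\,|\mu(I_a)/\mu(I_b)-1|\le2\eta+\eta^2\le3\eta.\tag{4}$$

Center the random windows $\Omega_k$ at $t$. Since $t$ is uniform in $I_a$, we have $\Pr[\Omega_{a-c}\not\subseteq I_a]\le2^{1-c}\le2\delta$. A union bound gives $\Pr[I_b\not\subseteq\Omega_{b+c}]\le\delta$. Divide $I_b$ into level-$a$ blocks. Monotonicity of $\operatorname{esc}$ and (1) give

$$\mathbb E\,\alpha(I_b)/2^b\le\rho_a-\rho_b+\sum_{j=a-c}^{b+c-1}e_j+3\delta\le4\delta.\tag{5}$$

By Lemma A.3 with $z=\mu(I_b)$, every $g\in\mathcal G$ satisfies

$$\mathbb E\,\big|Z_g(I_b)-\mathbb E[Z_g(I_a)\mid\text{walk},I_b]\big|\le8\eta+6\eta=14\eta.\tag{6}$$

**Fine levels.** In each stretch, let $k_0$ be the first level. Let $k_i$ be the first level of the stretch after $k_{i-1}$, if there is one, for which some $g_i\in\mathcal G$ satisfies

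$$\mathbb E|Z_{g_i}(I_{k_{i-1}})-Z_{g_i}(I_{k_i})|>29\eta.$$

Call $k_0,k_1,\dots$ the *fine* levels. Suppose that $k_0,\dots,k_K$ exist. Write $\mathbb E_i$ for expectation given the walk and $I_{k_i}$. Put

$$Y_i=Z_{g_i}(I_{k_0}),\qquad\Delta_i=\mathbb E_{i-1}Y_i-\mathbb E_iY_i,\qquad\xi_i=\operatorname{sign}\Delta_i-\mathbb E_i\operatorname{sign}\Delta_i.$$

Two applications of (6) give $\mathbb E[\xi_iY_i]=\mathbb E|\Delta_i|>\eta$. Hence

$$K\eta\le\mathbb E\sup_{S,\theta}\ \theta\sum_i\xi_ig_i(S).$$

The supremum is a convex function of $(\xi_i)$. Given the walk and $I_{k_i}$, which determine $\xi_{i+1},\dots,\xi_K$, the variable $\xi_i$ is centered and lies in $[-2,2]$. Replacing $\xi_1,\xi_2,\dots$ in turn by $2\sigma_1,2\sigma_2,\dots$ can therefore only increase the expectation. Lemma A.4 gives $K\eta\le6\sqrt K$, so $K\le36/\eta^2$.

Let $\mathcal C$ consist of the sizes $2^k$ with $k$ coarse or fine. Then $|\mathcal C|\le Cr\,l^2\ln d/\eta^4$.

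### A.2.4 Passing to arbitrary sizes

Suppose $N,M$ avoid $\mathcal C$ by the factor $4/\delta^2=4r^2/\eta^4$. Put

$$a'=\lfloor\log_2(\delta\min(N,M))\rfloor,\qquad b=\lceil\log_2\max(N,M)\rceil.$$

Since $1\in\mathcal C$, the levels in $[a'-c,b+c]$ are positive, and none is coarse or fine. So $[a',b]$ lies in a stretch. Let $a$ be the last fine level before $a'$. Then (4) and (5) hold for $a,b$, and

$$\mathbb E|Z_g(I_a)-Z_g(I_b)|\le29\eta\qquad\text{for all }g\in\mathcal G.\tag{7}$$

Round $N$ up to a multiple of $2^a$. The result is at most $\min(2N,2^b)$. Hence $I_b=[1,2^b]$ contains at least $2^b/(4N)$ disjoint intervals of length $N$ that start at the beginning of a level-$a$ block. Choose $I$ uniformly among them.

A uniform time in $I$ has density at most $4$ relative to a uniform time in $I_b$. A uniform full block of $I$ has density at most $8$ relative to $I_a$. The remainder of $I$ has length less than $2^a\le\delta N$.

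By (5) and the monotonicity of $\alpha_t$, we have $\mathbb E\alpha(I)/N\le17\delta$. Lemma A.3 with $z=\mu(I_b)$, together with (4) and (7), gives

$$\mathbb E|Z_g(I)-Z_g(I_b)|\le4\sqrt{17}\,\eta+4\eta^2+48\eta+232\eta\le301\eta.$$

Construct $I'$ for $M$ in the same way and apply the triangle inequality. $\square$

## A.3 Proof of Theorem 4.1

### A.3.1 Dependence on the revisit factor

We build a hierarchy in which each level holds a small share of the stationary measure but, at its own scale, supplies most of the distinct nodes. Put $r=2000K$, and let $\operatorname{vol}$ denote the sum of degrees.

Start from a large rooted three-dimensional torus $G_0$. Given $G_{j-1}$ with sufficiently large volume $v\ge4r^2$, choose an integer $q\ge3$ with $v/r\le q^3\le2v/r$. At every point of $(q\mathbb Z)^3\subset\mathbb Z^3$, attach a path of $2r$ edges ending at the root of a fresh copy of $G_{j-1}$. Label the lattice nodes $(-1)^{j+1}$. The labels on the paths and on $G_0$ are arbitrary. One cell of this periodic graph has volume $v'=v+4r+6q^3\le v(1+13/r)$.

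Run the walk from a degree-biased node of one cell. The number of distinct translates of a node $x$ visited in $T$ steps, divided by $T$, converges almost surely to

$$\deg(x)\Pr\nolimits_x[\text{no return}]/v'.$$

This is the Kesten–Spitzer–Whitman argument. The count is at least the number of visits that are never repeated. It is at most $k$ plus the number not repeated within $k$ steps. Apply the ergodic theorem and let $k\to\infty$.

The numerator is the effective conductance from $x$ to infinity. At lattice nodes it exceeds $3$, because finite attachments do not affect it and the return probability of $\mathbb Z^3$ is below $1/2$. It is at most $1$ inside an attached path, and at most $1/(2r)$ in a copy of $G_{j-1}$.

Per cell, the lattice nodes thus contribute more than $3q^3$. All other nodes contribute at most $2r+v/(2r)\le q^3$. Also $3q^3/v'>1/r$. So for large $T_j$, with probability at least $0.99$,

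$$(-1)^{j+1}\bar y(R_{T_j})>1/2\qquad\text{and}\qquad|R_{T_j}|\ge T_j/r.\tag{8}$$

Choose such a $T_j>\Gamma^2T_{j-1}$, with $T_0=1$. Let $G_j$ be a torus quotient of the periodic graph, with side a multiple of $q$ exceeding $2T_j$. Take the side large enough that $\operatorname{vol}(G_j)\ge700T_j$. Then (8) has the same probability on $G_j$. Root $G_j$ at a lattice node with no attachment.

The host is $G_{2K}$, which has maximum degree $7$. Its copies of $G_j$ have total stationary mass at least $(1+13/r)^{-2K}>0.98$. The walk meets a root of one of these copies within $T_j$ steps with probability at most $7T_j/\operatorname{vol}(G_j)\le0.01$. A trajectory in $G_j$ that avoids the root has no greater probability in the host, summed over copies, than it has in $G_j$. Hence (8) holds in the host with probability at least $0.96$.

Take all features and weights to be the scalar $1$. Since $P_S\sqrt{d_S}=\sqrt{d_S}$ and $1\le d_S\le8$, we have $f\ge8^{-1/2}$ on every input. The sizes $N_i=T_{2i-1}$ and $M_i=T_{2i}$ prove (a). $\square$

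### A.3.2 Dependence on the degree

Put $p=2K+1$, and let $b>\Gamma$ be a large integer. All asymptotic notation refers to $b\to\infty$, uniformly in $K$ and in the index $j$ below.

The *core* consists of two classes of *clients* and $p$ types of *hubs*.

- Each client class has $b^{3p}$ nodes, each of weight $b^{-3p}$.
- There are $b^i$ hubs of type $i$, for $1\le i\le p$, each of weight $b^{-2i}$.
- Hubs of even type are adjacent to all clients. Hubs of odd type are adjacent to the clients of class 2.

Add a center node. Join it to each core node of weight $\pi$ by $\pi b^{9p}$ internally disjoint two-edge paths, whose middle nodes we call *connectors*. Then $d=O(b^{9p})$. Label every node $+1$.

Let $T=b^{2j}$ with $2\le j\le p$. Client–hub edges make up an $O(b^{-4p})$ fraction of any degree. With probability $1-o(1)$, the walk therefore agrees for $T$ steps with the stationary walk on the graph without these edges.

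That walk consists of i.i.d. excursions from the center. An excursion selects a core node in proportion to its weight and visits it at least $i$ times with probability $2^{-i}$. Its length is two plus twice the number of these visits, so its mean length is $4$. Apart from two incomplete excursions, the walk thus draws $(1+o(1))T/8$ independent core samples.

The total weight is $2+o(1)$. Put $\nu=T/16$. With probability $1-o(1)$, the range $R=R_T$ contains:

- $(1+o(1))\nu$ clients of each class;
- $\Theta(b^j)$ hubs of type $j$ and $\Theta(b^{j-1})$ hubs of type $j-1$;
- $o(b^j)$ hubs of types other than $j$.

The first two statements follow from Chebyshev's inequality for occupancy counts. The last follows from Markov's inequality, since $\sum_{i<j}b^i+\sum_{i>j}b^{2j-i}=O(b^{j-1})$.

In particular, $|R|\ge T/10$. The numbers $s$ and $s'$ of visited even and odd hubs both tend to infinity. The ratio $\theta=s/(s+s')$ tends to $1$ for even $j$ and to $0$ for odd $j$.

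Give the two client classes the features $(1,0)$ and $(0,1)$, and give all other nodes the feature $0$. Take $W_1=\mathrm{Id}/\sqrt2$, $W_2=\mathrm{Id}$ and $w=(1,-3/4)/\sqrt2$. Then

$$2|R|f(R)=\langle P_R\mathbf 1,P_R\chi\rangle,$$

where $\chi$ equals $1$ on class 1, $-3/4$ on class 2, and $0$ elsewhere.

At nodes other than hubs, $|P_R\chi|\le s^{-1/2}$. These nodes contribute at most $T/\sqrt s=o(T)$ to the inner product.

At a hub $v$ with $c_v$ visited connectors, the connectors and the self-loop add at most $(c_v+1)/\sqrt{d_R(v)}$ to $P_R\mathbf 1$. Also $|(P_R\chi)(v)|\le T/\sqrt{s\,d_R(v)}$ and $d_R(v)\ge(1-o(1))\nu$. Since $\sum_v(c_v+1)\le T$, these terms contribute $O(T/\sqrt s)=o(T)$ as well.

It remains to sum over client–hub–client paths. Let $a_1,a_2$ be the sums of $d_R^{-1/2}$ over the visited clients of each class. At most $T$ connectors are visited, so Jensen's inequality gives

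$$a_1\sim\frac\nu{\sqrt s},\qquad a_2\sim\frac\nu{\sqrt{s+s'}},\qquad\sum_{\text{even hubs}}\frac1{d_R}\sim\frac s{2\nu},\qquad\sum_{\text{odd hubs}}\frac1{d_R}\sim\frac{s'}\nu.$$

Consequently,

$$\begin{aligned}2|R|f(R)&=\frac s{2\nu}\Big(a_1-\frac34a_2\Big)(a_1+a_2)-\frac{3s'}{4\nu}a_2^2+o(T)\\&=\nu\Big[\frac12\Big(1-\frac34\sqrt\theta\Big)\big(1+\sqrt\theta\big)-\frac34(1-\theta)+o(1)\Big].\end{aligned}$$

The bracket tends to $1/4$ as $\theta\to1$ and to $-1/4$ as $\theta\to0$. Since $|R|\le T$, we obtain $(-1)^jf(R)\ge(1-o(1))/128>\gamma$ with probability $1-o(1)$.

Fix $b$ sufficiently large, depending only on $\Gamma$. Then $\ln d\le C_\Gamma K$, and the sizes $N_i=b^{4i}$ and $M_i=b^{4i+2}$ prove (b). $\square$
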